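\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\G}{\mathbf{\Gamma}}
\newcommand{\sh}{\mathbf{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{A proof of the AAK theorem for exponential sums\\ by polynomial division}
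\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Adamjan, Arov and Krein in the form used by
Plonka and Pototskaia to shorten exponential sums. The number of zeros of a
con-eigenvector and the $\ell^2$-error bound both follow from one inequality for a
quadratic form, which is applied once along Horner's scheme and once along a long
division. The proof needs no Fourier analysis, Blaschke products or fixed point theorems.
We also correct the statement in three places. In particular, the $\ell^1$-bound
asserted together with the $\ell^2$-bound fails for every signal, and we prove a
substitute for it.
\end{abstract}

\section{Introduction}

Decaying signals $\bff=(f_k)_{k=0}^\infty$ are often modelled by exponential sums
\begin{equation}\label{expsum}
 f_k=\sum_{j=1}^N a_j z_j^k ,
\end{equation}
with weights $a_j\in\C\setminus\{0\}$ and distinct nodes $z_j$ satisfying $0<|z_j|<1$.
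The sparse approximation problem asks for a sum $\tilde\bff$ with only $K<N$ terms that
is close to $\bff$.

An answer comes from the theory of Adamjan, Arov and Krein (AAK) \cite{AAK}. Let
$\sigma_0\ge\sigma_1\ge\dots$ be the singular values of the Hankel matrix
$\G_\bff=(f_{j+k})_{j,k=0}^\infty$. If $\sigma_K$ is simple, then the power series of the
associated con-eigenvector has exactly $K$ zeros in the unit disc, and these zeros
determine the nodes of a sum $\tilde\bff$ with $\|\bff-\tilde\bff\|_2\le\sigma_K$. This is
the main theorem of Plonka and Pototskaia \cite[Theorem 3.2]{PP} and the basis of their
algorithm, see also \cite{Pot}. Earlier uses of AAK theory for exponential sums can be
found in \cite{BM,ACH}.

The proofs known to us follow three routes. The first is the argument of \cite{AAK},
which is presented again in \cite[Appendix C]{GG} and streamlined by G\'erard and
Pushnitski \cite[Section 7]{GP}. It rests on the inner-outer factorization of the
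singular vector and on Beurling's theorem. For finite rank, this route is made
elementary in \cite[Section 4]{PP}. There the number of zeros is bounded from above by
multiplying $\G_\bff$ with the Toeplitz matrix of a Blaschke product and constructing
independent singular vectors of the new matrix. It is bounded from below with the help of
a second Hankel matrix, which has a unimodular symbol, and the inverse of a further
Toeplitz matrix. The second route uses the geometry of an indefinite inner product
\cite{BH}, or a fixed point theorem that produces a shift-invariant subspace
\cite{Tre,TV}. The third is the state space method of Glover \cite{Glo}, which employs
balanced realizations, an all-pass dilation and inertia theorems. All three apply to
more general problems than the one considered here.

\medskip
\noindent\textbf{Contribution of this paper.}
Let $\bv$ be a con-eigenvector for $\sigma>0$ whose power series has $n$ zeros in the
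disc, and put $Q(\bx)=\sigma^2\|\bx\|_2^2-\|\G_\bff^*\bx\|_2^2$. With the shift $\sh$, the step
\[
 \bx\longmapsto \sh\bx+c\,\bv \qquad (c\in\C)
\]
never decreases $Q$. Horner's scheme is a chain of such steps that \emph{starts} at
$\mathbf 0$, and it gives $Q\ge0$ on a space of codimension at most $n$. Long division is
a chain of such steps that \emph{tends} to $\mathbf 0$, and it gives $Q\le0$ on a space of
dimension $n+1$. Hence $\sigma=\sigma_n$, and the error bound takes one more line. No
auxiliary Hankel matrix, symbol or realization has to be constructed. Multiple zeros,
zeros on the unit circle and multiple singular values need no separate treatment.

The ingredients have precedents. The inequality $Q(\sh\bx)\ge Q(\bx)$ underlies the fixed
point proofs \cite{Tre,TV}, and it is equivalent in substance to the rank-one identity
\cite[(2.1)]{GP}. The fact that $Q\ge0$ on the span of the shifts of $\bv$ is classical,
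and Andersson, Carlsson and Perfekt \cite{ACP} treat this subspace and the number of
zeros in weighted spaces. Reading off the sign of a form from its monotonicity under a
stable matrix is the elementary part of Stein's theorem \cite{Ste}, a relative of the
inertia theorems used in \cite{Glo}. What we have not seen elsewhere is the use of
polynomial division to obtain the exact number of zeros directly from this inequality.

\medskip
Section 2 fixes the notation. In Section 3 we state the theorem and explain the three
corrections that the wording of \cite{PP} requires. The proof is given in Sections 4.1
and 4.2. Section 4.3, on which the proof does not depend, deals with the operator norm
and the $\ell^1$-norm. Section 5 contains examples.

\section{Preliminaries}

Let $\D:=\{z\in\C:|z|<1\}$, \emph{including the origin}, and let $0^0:=1$. We write
$\ell^p:=\ell^p(\N_0)$, $\langle\bx,\by\rangle:=\sum_k x_k\overline{y_k}$, and
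$\be_0,\be_1,\dots$ for the unit sequences. A sequence $\bx\in\ell^2$ has the power series
$P_\bx(z):=\sum_{k\ge0}x_kz^k$, $z\in\D$. The shift and its adjoint are
\[
 \sh\bx=(0,x_0,x_1,\dots),\qquad \sh^*\bx=(x_1,x_2,\dots).
\]
For a polynomial $p$, the sequence $p(\sh)\bx$ has the power series $p\,P_\bx$. The closure
in $\ell^2$ of the space of all these sequences $p(\sh)\bx$ is denoted by $\cS_\bx$.

\medskip
\noindent\textbf{Con-eigenvectors.}
For $\bff$ as in \eqref{expsum}, the matrix $\G_\bff$ is the sum of the $N$ rank-one
matrices $a_j(z_j^kz_j^l)_{k,l}$, and so it is a bounded operator of finite rank on $\ell^2$.
Its singular values $\sigma_0\ge\sigma_1\ge\dots$ are listed with multiplicity and continued
by zeros. We call $(\sigma,\bv)$ a \emph{con-eigenpair} if $\sigma\ge0$,
$\bv\in\ell^2\setminus\{\mathbf 0\}$ and $\G_\bff\overline\bv=\sigma\bv$. Since $\G_\bff$ is
symmetric, conjugation gives $\G_\bff^*\bv=\sigma\overline\bv$, and therefore
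\begin{equation}\label{sing}
 \G_\bff\G_\bff^*\bv=\sigma^2\bv .
\end{equation}

\noindent\textbf{The min-max principle.}
We use the Courant--Fischer principle in the following form, for $\tau\ge0$ and $n\in\N_0$.
\begin{itemize}
\item[(M1)] If $\|\G_\bff^*\bx\|_2\le\tau\|\bx\|_2$ on a closed subspace of codimension at
most $n$, then $\sigma_n\le\tau$.
\item[(M2)] If $\|\G_\bff^*\bx\|_2\ge\tau\|\bx\|_2$ on a subspace of dimension $n+1$, then
$\sigma_n\ge\tau$.
\end{itemize}
Indeed, the first subspace contains a nonzero combination of the first $n+1$ orthonormal
eigenvectors of $\G_\bff\G_\bff^*$, and the second contains a nonzero vector orthogonal to
the first $n$ of them.

\section{Sparse approximation of exponential sums}

The following theorem will be proved in Section 4.2.

\begin{theorem}\label{main}
Let $\bff$ be of the form \eqref{expsum}, and let $(\sigma,\bv)$ be a con-eigenpair of
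$\G_\bff$ with $\sigma>0$. Let $\alpha_1,\dots,\alpha_n$ be the zeros of $P_\bv$ in $\D$,
listed with multiplicity, and put $q(z):=\prod_{j=1}^n(z-\alpha_j)$.
\begin{itemize}
\item[\textup{(1)}] We have $\sigma_n=\sigma$. In particular, if $\sigma=\sigma_K$ is a simple
singular value, then $P_\bv$ has exactly $K$ zeros in $\D$.
\item[\textup{(2)}] There is a solution $\tilde\bff\in\ell^2$ of the difference equation
$q(\sh)^*\tilde\bff=\mathbf 0$ with
\[
 \|\bff-\tilde\bff\|_2\le\sigma .
\]
If the $\alpha_j$ are distinct, then
$\tilde f_k=\sum_{j=1}^n\tilde a_j\,\overline{\alpha}_j^{\,k}$ for some
$\tilde a_1,\dots,\tilde a_n\in\C$.
\end{itemize}
\end{theorem}

The number of zeros is finite because $P_\bv$ is rational, as observed in \cite{PP}. To see
this, insert \eqref{expsum} into $\sigma\bv=\G_\bff\overline\bv$. We get
$\sigma v_k=\sum_{j=1}^N a_jP_{\overline\bv}(z_j)\,z_j^k$, so that $P_\bv$ is a linear
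combination of the functions $1/(1-z_jz)$. Thus
\begin{equation}\label{rat}
 P_\bv=\frac{q\,s}{d},\qquad d(z):=\prod_{j=1}^N(1-z_jz),
\end{equation}
where $s$ is a polynomial without zeros in $\D$.

\begin{remarks}
For a simple singular value, Theorem \ref{main} is \cite[Theorem 3.2]{PP} with three
changes. Each of them is necessary.

1. In \cite{PP} the origin is removed from $\D$. A zero at the origin can occur and has to
be counted, see Example 1.

2. In \cite{PP} the nodes of $\tilde\bff$ are the zeros $\alpha_j$ themselves. They have to
be conjugated, see Example 2. For real $\bff$ and simple $\sigma$ this makes no difference,
since $\overline\bv$ is then a multiple of $\bv$ by \eqref{sing}.

3. In \cite{PP} the bound $\|\bff-\tilde\bff\|_1\le\sigma_K$ is asserted as well. It never
holds, see Theorem \ref{lone}.
\end{remarks}

\section{The AAK theorem by polynomial division}

Throughout this section we keep the notation of Theorem \ref{main} and set
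\[
 Q(\bx):=\sigma^2\|\bx\|_2^2-\|\G_\bff^*\bx\|_2^2,\qquad
 \cE:=\{\bg\in\ell^2:\ q(\sh)^*\bg=\mathbf 0\}.
\]

\subsection{Two properties of the shift}

\begin{lemma}\label{mono}
For all $\bx\in\ell^2$ and $c\in\C$ we have $Q(\bx+c\bv)=Q(\bx)$ and
\begin{equation}\label{step}
 Q(\sh\bx+c\bv)\ge Q(\bx).
\end{equation}
\end{lemma}

\begin{proof}
$Q$ is the quadratic form of the Hermitian operator $\sigma^2\mathbf I-\G_\bff\G_\bff^*$,
which annihilates $\bv$ by \eqref{sing}. This gives the first claim. Further,
$\|\sh\bx\|_2=\|\bx\|_2$, while the Hankel structure shows that $\G_\bff^*\sh\bx$ is
$\G_\bff^*\bx$ with its first entry deleted. Hence $Q(\sh\bx+c\bv)=Q(\sh\bx)\ge Q(\bx)$.
\end{proof}

\begin{lemma}\label{perp}
We have $\cS_\bv^\perp\subseteq\cE$ and $\dim\cE\le n$. If the $\alpha_j$ are distinct, the
sequences $(\overline\alpha_j^{\,k})_{k=0}^\infty$ form a basis of $\cE$.
\end{lemma}

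\begin{proof}
By \eqref{rat}, $\cS_\bv$ contains $\sh^kd(\sh)\bv=q(\sh)s(\sh)\be_k$ for all $k\in\N_0$. So
$\bg\perp\cS_\bv$ implies $s(\sh)^*q(\sh)^*\bg=\mathbf 0$. Up to a nonzero constant,
$s(\sh)^*$ is a product of factors $\sh^*-\beta\mathbf I$ with $|\beta|\ge1$. These are
injective on $\ell^2$, because $(\beta^k)_{k=0}^\infty\notin\ell^2$. Thus $\bg\in\cE$.

As $q$ is monic of degree $n$, an element of $\cE$ is determined by its first $n$ entries.
Finally, the sequences $(\overline\alpha_j^{\,k})_k$ lie in $\cE$, being eigenvectors of
$\sh^*$ for the eigenvalues $\overline\alpha_j$, and they are independent if these
eigenvalues are distinct.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\noindent\emph{1. Horner's scheme.}
Every vector $p(\sh)\bv$ is reached from $\mathbf 0$ by finitely many steps
$\bx\mapsto\sh\bx+c\bv$. By \eqref{step} and continuity,
\begin{equation}\label{pos}
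 Q\ge0\quad\text{on }\cS_\bv .
\end{equation}
This space has codimension at most $n$ by Lemma \ref{perp}, and (M1) gives
$\sigma_n\le\sigma$.

\medskip
\noindent\emph{2. Long division.}
Define $\bw$ by $P_\bw=s/d$. Then $\bw\in\ell^2$, since $d$ has no zeros in
$\overline\D$, and $q(\sh)\bw=\bv$ by \eqref{rat}. For a polynomial $p$ of degree less than
$n$, let
\[
 Tp:=zp-cq \qquad (c\in\C)
\]
be the remainder of $zp$ on division by $q$. The map $T$ is linear. If $Tp=\lambda p$ with
$p\ne0$, then $(z-\lambda)p=cq$, so $\lambda$ is a zero of $q$. Thus all eigenvalues of $T$
lie in $\D$, and $T^m\to0$. Consequently the vectors $\bx_m:=(T^mp)(\sh)\bw$ tend to
$\mathbf 0$ for every $p$ of degree less than $n$. They satisfy
$\bx_{m+1}=\sh\bx_m-c_m\bv$ with constants $c_m$, and \eqref{step} yields
\[
 Q(p(\sh)\bw)=Q(\bx_0)\le Q(\bx_1)\le Q(\bx_2)\le\dots\longrightarrow0 .
\]
Adding a multiple of $\bv=q(\sh)\bw$ does not change $Q$. Hence $Q\le0$ on the space
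$\{p(\sh)\bw:\deg p\le n\}$, which has dimension $n+1$ because $P_\bw\not\equiv0$. Now (M2)
gives $\sigma_n\ge\sigma$, and assertion (1) is proved.

\medskip
\noindent\emph{3. The error.}
Decompose $\bff=\tilde\bff+\bx$ with $\tilde\bff\perp\cS_\bv$ and $\bx\in\cS_\bv$. By Lemma
\ref{perp}, $\tilde\bff$ has the form required in (2). By \eqref{pos},
\[
 \|\bx\|_2^2=\langle\bx,\bff\rangle=(\G_\bff^*\bx)_0\le\|\G_\bff^*\bx\|_2\le\sigma\|\bx\|_2 ,
\]
that is, $\|\bff-\tilde\bff\|_2\le\sigma$. \qed

\subsection{The error in other norms}

The proof above does not construct the best Hankel approximation of $\G_\bff$. For
completeness we show that the $\ell^2$-assertions of \cite[Theorem 4.10]{PP} about this
approximation follow at once when we add the classical formula from \cite{AAK}. Only here
do we use Fourier series.

\begin{corollary}\label{hankel}
Let $\sigma=\sigma_K$ be simple. Put $\bg:=\bff-\bh$, where
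\[
 h_k:=\frac{\sigma_K}{2\pi}\int_0^{2\pi}\varphi(t)\,e^{-ikt}\,dt\quad(k\in\N_0),\qquad
 \varphi(t):=P_\bv(e^{it})\big/\,\overline{P_\bv(e^{it})} .
\]
Then $\bg\in\cE=\cS_\bv^\perp$, $\ \rank\G_\bg=K$, $\ \ker\G_\bg=\cS_{\overline\bv}$ and
$\|\G_\bff-\G_\bg\|_{\ell^2\to\ell^2}=\sigma_K$.
\end{corollary}

\begin{proof}
Apart from finitely many points, $\varphi$ is defined and has modulus $1$. For
$\bx\in\ell^2$, the entry $(\G_\bh\overline\bx)_k=\sum_jh_{k+j}\overline{x_j}$ is the $k$-th
Fourier coefficient of $\sigma_K\varphi(t)\overline{P_\bx(e^{it})}$. Hence
$\|\G_\bh\|\le\sigma_K$ by Bessel's inequality, and $\G_\bh\overline\bv=\sigma_K\bv$. It
follows that $\langle\bg,\sh^k\bv\rangle=(\G_\bg\overline\bv)_k=0$ for all $k$, so
$\bg\in\cS_\bv^\perp$. Since $(\G_\bg^*\bx)_k=\langle\sh^k\bx,\bg\rangle$, we also get
$\cS_\bv\subseteq\ker\G_\bg^*$. By Lemma \ref{perp} and Theorem \ref{main},
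\begin{equation}\label{chain}
 r:=\rank\G_\bg=\codim\ker\G_\bg^*\le\codim\cS_\bv\le\dim\cE\le K .
\end{equation}
On $\ker\G_\bg^*$ we have $\G_\bff^*=\G_\bh^*$, and (M1) gives
$\sigma_K\le\sigma_r\le\|\G_\bh\|\le\sigma_K$. Thus $\|\G_\bh\|=\sigma_K$, and $r=K$ because
$\sigma_K$ is simple. Equality in \eqref{chain} means that $\cS_\bv^\perp=\cE$ and
$\ker\G_\bg^*=\cS_\bv$. Conjugating the last identity gives $\ker\G_\bg=\cS_{\overline\bv}$.
\end{proof}

In the $\ell^1$-norm, $\sigma_K$ turns out to be a strict lower bound for the error. The upper
bound below is the usual estimate by the nuclear norm, compare \cite{GCP}.

\begin{theorem}\label{lone}
Let $\bff$ be of the form \eqref{expsum} and $0\le K<N$.
\begin{itemize}
\item[\textup{(1)}] Every exponential sum $\bg$ with at most $K$ nodes, all in $\D$, satisfies
$\|\bff-\bg\|_1>\sigma_K$.
\item[\textup{(2)}] If $\sigma_K$ is simple, the sequence $\bg$ of Corollary \ref{hankel} satisfies
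$\|\bff-\bg\|_1\le2(N+K)\,\sigma_K$.
\end{itemize}
\end{theorem}

\begin{proof}
In both cases let $\bh:=\bff-\bg$, so that $\rank\G_\bh\le N+K$.

1. Since $\rank\G_\bg\le K$, (M1) applied to $\ker\G_\bg^*$ gives $\sigma_K\le\|\G_\bh\|$.
Choose a unit vector $\bx$ at which $\G_\bh$ attains its norm, and put
$\by_m:=(x_m,x_{m-1},\dots,x_0,0,0,\dots)$. Then $\|\by_m\|_2\le1$ and
\[
 \sigma_K\le\|\G_\bh\bx\|_2=\Big\|\sum_{m=0}^\infty h_m\by_m\Big\|_2\le\|\bh\|_1 .
\]
Suppose that the last inequality is an equality. Then all $\by_m$ with $h_m\ne0$ are nonzero
and parallel. If $l$ is the first index with $x_l\ne0$, the last nonzero entry of such a
$\by_m$ has the index $m-l$. So $h_m\neq0$ for at most one $m$. But some $z_j$ is not a node
of $\bg$, and then the rational function $P_\bh$ has a pole at $1/z_j$. This is a
contradiction.

2. By the singular value decomposition, $\G_\bh$ is a sum of at most $N+K$ matrices
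$\tau\,\bx\by^*$ with $0<\tau\le\sigma_K$ and unit vectors $\bx,\by$. By the Cauchy--Schwarz
inequality, each diagonal of $\G_\bh$ therefore has $\ell^1$-norm at most $(N+K)\sigma_K$. The
main diagonal is $(h_{2k})_k$ and the next one is $(h_{2k+1})_k$.
\end{proof}

\section{Examples}

The first two examples justify the remaining corrections made in Section 3. The third
concerns the constant in Theorem \ref{lone}.

\medskip
\noindent\textbf{Example 1.}
Let $f_k=\frac12(\frac12)^k+\frac12(-\frac12)^k$, that is,
$\bff=(1,0,\frac14,0,\frac1{16},\dots)$. Then
$\G_\bff=\bff\bff^T+\frac14(\sh\bff)(\sh\bff)^T$, where $\bff\perp\sh\bff$ and
$\|\bff\|_2^2=\frac{16}{15}$. So $\sigma_0=\frac{16}{15}$ and $\sigma_1=\frac4{15}$, and the
con-eigenvector for $\sigma_1$ is $\bv=\sh\bff$. The only zero of $P_\bv(z)=z/(1-z^2/4)$ is the
origin. We obtain $\tilde\bff=\be_0$ and
\[
 \|\bff-\tilde\bff\|_2=\tfrac1{\sqrt{15}}\;<\;\sigma_1\;<\;\tfrac13=\|\bff-\tilde\bff\|_1 .
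\]

\noindent\textbf{Example 2.}
Let
\[
 f_k=7\,(\tfrac i2)^k+3\,(-\tfrac i2)^k,\qquad v_k=7\,(\tfrac i2)^k-9\,(-\tfrac i2)^k .
\]
Summing geometric series gives $\G_\bff\overline\bv=\frac{32}{15}\bv$. Multiplying $\G_\bff$
on both sides by $\operatorname{diag}(i^{-k})$ yields a positive semidefinite matrix of rank
$2$ and trace $\frac{40}3$. Hence $\sigma_0=\frac{56}5$ and $\sigma_1=\frac{32}{15}$. The zero of
$P_\bv(z)=(8iz-2)/(1+z^2/4)$ is $\alpha=-i/4$. For a node $\zeta\in\D$, the squared distance from
$\bff$ to the multiples of $(\zeta^k)_k$ is
\[
 \|\bff\|_2^2-(1-|\zeta|^2)\,|P_\bff(\overline\zeta)|^2,\qquad\text{where }\
 \|\bff\|_2^2=\tfrac{1664}{15}.
\]
For $\zeta=\overline\alpha$ we have $P_\bff(\overline\zeta)=\frac{32}3$, and the squared
distance is $\frac{64}{15}<\sigma_1^2$. For $\zeta=\alpha$ we have
$P_\bff(\overline\zeta)=\frac{608}{63}$, and the squared distance exceeds $23>\sigma_1^2$.

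\medskip
\noindent\textbf{Example 3.}
For $0<t<1$ let $z_j=1-t^j$ and $a_j=1-z_j^2$, $j=1,\dots,N$. Then
$\G_\bff=\sum_j\by_j\by_j^T$ with the unit vectors $\by_j=(\sqrt{a_j}\,z_j^k)_k$, and
$0<\langle\by_j,\by_l\rangle\le2t^{(l-j)/2}$ for $j<l$. The nonzero singular values of $\G_\bff$
are the eigenvalues of the Gram matrix of the $\by_j$. So $\sigma_0$ is simple by Perron's
theorem, and $\sigma_0\to1$ as $t\to0$, whereas $\|\bff\|_1=\sum_j(1+z_j)\to2N$. Thus for $K=0$
the factor in Theorem \ref{lone}(2) is optimal, and no bound $C\sigma_K$ with an absolute
constant $C$ holds in $\ell^1$.

\end{document}
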